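# Fourier-Based Universal Learning at the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of the best $k$ out of $d$ independent Boolean features, together with a predictor on them, when the biases are unknown and the labels are arbitrary. The algorithm of Heidari, Shamir and Szpankowski examines every $k$-subset, and its sample bound deteriorates as the features become biased. We show that bias makes the problem easier, and we determine by how much. Let $p_{(1)}\ge\dots\ge p_{(d)}$ be the probabilities of the less likely values of the features, and let
$$D=\max_{r\le d}\ \lceil r/k\rceil^{\,3p_{(r)}-2p_{(r)}^2}.$$
For any fixed accuracy and any $\gamma>0$, we learn $k$-juntas properly and agnostically in time $D^{(3/4+\gamma)k}\,\mathrm{poly}(d,2^k)$ from $2^{O(k)}\log d$ samples. For a common bias $p$, the exponent of $d$ is essentially $\frac34(3p-2p^2)k$. A simpler version takes time $D^{(1+\gamma)k}\,\mathrm{poly}(d,2^k)$ and also improves their sample bound. Under every product distribution, we prove that $D^k$ is essentially the statistical query complexity of the problem. Both bounds come from a sharp threshold for the number of Fourier levels on which a bounded function can vanish without being small.

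**Keywords:** Agnostic PAC Learning, Feature Selection, Juntas, Biased Fourier Expansion, Statistical Queries

## 1. Introduction

Feature selection has a clean formulation in the agnostic PAC model of Kearns et al. (1994). A learner receives $n$ IID copies of a pair $(\mathbf X,Y)\in\{-1,1\}^d\times\{-1,1\}$ and a number $k<d$. A *$k$-junta* is a Boolean function of at most $k$ features, and the benchmark is
$$\mathsf P_{opt}\triangleq\min_{g\text{ a }k\text{-junta}}\mathbb P\{Y\ne g(\mathbf X)\}.$$
With probability $1-\delta$, the learner must return a $k$-junta whose error is at most $\mathsf P_{opt}+\epsilon$. Such a learner is called *proper*, since it names the selected features.

Heidari, Shamir and Szpankowski, cited below as HSS, solve this problem for independent features with unknown biases. Their main result (HSS, Theorem 4) uses
$$n=O\Big(\frac{k^2\,4^{k}c_k^2}{\epsilon^2}\log\frac d\delta\Big)\tag{1}$$
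samples and $O(nk(2d)^k)$ operations. If each feature takes its less likely value with probability $p$, then $c_k=((1-p)/p)^k$. Thus bias increases their sample bound without limit, and it does not shorten their search.

This paper replaces $d$, as the base of the exponential, by an *effective dimension* $D\le\lceil d/k\rceil$ that decreases with the bias. It also shows that no smaller base is possible for statistical query (SQ) algorithms.

### 1.1 Summary of the Contributions and Approach

Table 1 compares the guarantees. In the last column, $\epsilon$ is fixed, $\gamma>0$ is an arbitrary constant, and factors polynomial in $d$, $2^k$ and $\log(1/\delta)$ are omitted. The constant $3/4$ stands for $\omega/3$, where $\omega\le 9/4$ is the matrix multiplication exponent (OpenAI, 2026).

**Table 1:** Earlier guarantees and ours. Here $b_k=\min\{4^kc_k,\,2^{O(k)}\}$.

| Approach | Features | Sample Cmpx. | Computational Cmpx. |
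|---|---|---|---|
| HSS | independent | bound (1) | $\binom dk$ |
| Heidari and Szpankowski (2023) | arbitrary | $O(\frac{k2^k}{\epsilon^2}\log\frac d\delta)$ | $\binom dk$ |
| Karppa et al. (2018), for noisy parities | uniform | $k\epsilon^{-O(1)}\log d$ | $d^{(3/4+\gamma)k}$ |
| Theorem 4(a) | independent | $O(k(\frac{2^k}{\epsilon^2}+b_k)\log\frac d\delta)$ | $D^{(1+\gamma)k}$ |
| Theorem 4(b) | independent | $(2^k/\epsilon)^{O(1)}\log\frac d\delta$ | $D^{(3/4+\gamma)k}$ |
| Theorem 6, SQ lower bound | independent | | at least $D^{(1-\gamma)k}$ |

**A Sharp Fourier Threshold.** Consider a bounded function of $k$ features with common bias $p$. We show that it must be small if its Fourier coefficients vanish somewhat beyond level $(3p-2p^2)k$. We also construct nearly Boolean functions whose coefficients vanish almost up to that level. The transition has width $O(\sqrt k)$, and both statements extend to unequal biases.

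The threshold is lower than Fourier concentration would suggest. The product $x_1\cdots x_k$ has almost all of its Fourier weight near level $4p(1-p)k$, which is larger for every $0<p<1/2$. Our algorithm finds the relevant features through exponentially small coefficients below that level.

**Faster Feature Selection.** For a common bias, the exponent of $d$ is essentially $\frac34(3p-2p^2)k$. This is below $3k/4$ for every $p<1/2$. It is about $0.47k$ at $p=1/4$ and $0.21k$ at $p=1/10$. When $D$ is bounded, $O(\log d)$ features can be selected in polynomial time. The sample size need not depend on the biases.

**Optimality for Every Product Distribution.** The lower bound holds separately for each list of biases, even if the learner knows the list and may output any hypothesis.

**Scope.** Under the uniform distribution we match the exponent $\omega/3$ known for noisy parities, and do not improve it. The degree of the omitted polynomial is $O(\log(1/\epsilon))$, so the gain in time concerns $\log(1/\epsilon)\ll k$.

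### 1.2 Related Approaches

**Exhaustive Search.** Empirical risk minimization (ERM) can be carried out by a majority vote in each cell of each $k$-subset. Heidari and Szpankowski (2023) give a Fourier algorithm that likewise needs no independence and has no factor $c_k$. Both methods visit all $\binom dk$ subsets.

**Polynomial Regression and Resilience.** $\mathcal L_1$ regression learns classes that low-degree polynomials approximate (Kalai et al., 2008; Blais et al., 2010). With the standard influence bound, it gives an improper learner with exponent $O(pk/\epsilon^2)$. Dachman-Soled et al. (2015) show that $\mathcal L_1$ approximation is dual to the existence of bounded functions with vanishing low levels. They deduce that the approximation degree governs the SQ exponent up to a constant factor. We compute this degree for juntas, including its leading constant. Our lower bound follows their reduction and the orthogonality argument of Blum et al. (1994). Complex-analytic arguments for functions with vanishing low levels on the uniform cube appear in Eskenazis and Ivanisvili (2020).

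**Fast Correlation Search.** Valiant (2015) learns noisy $k$-parities under the uniform distribution in time about $d^{\omega k/3}$, and Karppa et al. (2018) do so with logarithmically many samples. These algorithms extend to adversarial noise and to noisy juntas through Feldman et al. (2009). Appendix C adapts their method of amplification, signed aggregation and matrix multiplication.

**Selecting Features from the Spectrum.** With membership queries, large Fourier coefficients yield a proper agnostic junta learner (Gopalan et al., 2008). Our random growth of a feature set is modeled on the branching process of Iyer et al. (2021). Kalai et al. (2009) obtain efficient learners when the biases are randomly perturbed after the target is fixed. Here the labels may be chosen with full knowledge of the biases.

**Notation:** Norms and inner products are taken under the law of $\mathbf X$. For weights $w_j$, we write $w(S)=\sum_{j\in S}w_j$. As in HSS, running time counts arithmetic operations. A constant $\gamma\in(0,1/10]$ is fixed throughout, and $C\triangleq9/\gamma$. Constants in $O(\cdot)$ may depend on $\gamma$ only.

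## 2. A Fourier Framework for Biased Features

**The Fourier expansion:** Let the features be independent, with means $\mu_j$ and standard deviations $\sigma_j>0$. The parities
$$\psi_S(\mathbf x)=\prod_{j\in S}\frac{x_j-\mu_j}{\sigma_j}$$
form an orthonormal basis (O'Donnell, 2014). We write $u_S=\langle u,\psi_S\rangle$ and $c_k=\max_{|S|\le k}\|\psi_S\|_\infty^2$.

Put $f(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$, so that $\sum_Sf_S^2\le1$. The projection $f^{\subseteq J}=\sum_{S\subseteq J}f_S\psi_S$ is the conditional expectation of $Y$ given the features in $J$. It is therefore bounded by $1$, and its sign is the best predictor on $J$. As observed by HSS, the error of that predictor is
$$\mathsf P(J)=\tfrac12\big(1-\|f^{\subseteq J}\|_1\big).\tag{2}$$

**The effective dimension:** Feature $j$ takes its *rare* value with probability $p_j=(1-|\mu_j|)/2$ and its *common* value with probability $q_j=1-p_j$. Ties are broken arbitrarily.

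**Definition 1 (Effective dimension)** *Let $\theta(p)=3p-2p^2$ and $\theta_j=\theta(p_j)=p_j+2p_jq_j$. Sort these numbers as $\theta_{(1)}\ge\dots\ge\theta_{(d)}$. The effective dimension is*
$$D\triangleq\max_{r\in[d]}\ \lceil r/k\rceil^{\theta_{(r)}}.$$

On $[0,1/2]$, the function $\theta$ is increasing and concave, and $2p\le\theta(p)\le1$.

**The Fourier threshold:** The next proposition is our main tool. Its weights accommodate unequal biases. Its second norm will handle low coefficients that are small but not zero.

**Proposition 2** *Give the features of a set $J$ integer weights $w_j\in[0,W]$, where $W\ge1$, and define*
$$\|u\|_*^2\triangleq\sum_{S\subseteq J}C^{\,|\{j\in S:\ w_j>0\}|}\,u_S^2 .$$
*Let $v',v''$ be real functions of the features in $J$, and let $s\geq0$ be an integer. Suppose that $v=v'+v''$ satisfies $v_S=0$ whenever $w(S)<s$. Then*
$$\|v\|_2\le\exp\Big\{-\frac\gamma W\Big(s-(1+3\gamma)\sum_{j\in J}w_j\theta_j\Big)\Big\}\,\big(\|v'\|_\infty+\|v''\|_*\big).$$

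**Proof** We construct an analytic family of operators and apply the maximum modulus principle.

Begin with a single feature, and drop its index. Call its rare and common values $\mathsf r$ and $\mathsf c$. Up to an irrelevant sign, its parity has $\psi(\mathsf r)=\sqrt{q/p}$ and $\psi(\mathsf c)=-\sqrt{p/q}$. For $\zeta\in\mathbb C$, define
$$K_\zeta u(\mathsf r)=\zeta\,u(\mathsf r),\qquad K_\zeta u(\mathsf c)=(q+p\zeta)^2u(\mathsf c)+pq(1-\zeta)^2u(\mathsf r).$$
Then $K_1$ is the identity. Listing values at $(\mathsf r,\mathsf c)$, we have
$$K_\zeta1=(\zeta,\ q+p\zeta^2),\qquad K_\zeta\psi=\zeta\cdot\Big(\sqrt{q/p},\ -\sqrt{p/q}\,\big(2q-(q-p)\zeta\big)\Big).\tag{3}$$

Suppose that $\rho=|\zeta|\in[1,e^\gamma]$. The absolute row sums of $K_\zeta$ are $\rho$ at $\mathsf r$ and
$$|q+p\zeta|^2+pq|1-\zeta|^2=q+p\rho^2$$
at $\mathsf c$. Their mean square is $\Psi\triangleq p\rho^2+q(q+p\rho^2)^2\ge1$.

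From (3), $\|K_\zeta1\|_2^2\le\Psi$ and $\|K_\zeta\psi\|_2^2\le\rho^2(q+9p\rho^2)\le5\rho^4\le8$. Also,
$$\langle K_\zeta1,K_\zeta\psi\rangle=\sqrt{pq}\ \bar\zeta\,\Big[(q-p\zeta)(\zeta-1)+(q-p)(q+p\zeta^2)(\bar\zeta-1)\Big].$$
The squared modulus of this inner product is at most $4\rho^6p|1-\zeta|^2\le8p|1-\zeta|^2$. Applying $2xy\le\frac\gamma8x^2+\frac8\gamma y^2$ to the cross term gives
$$\begin{aligned}\|K_\zeta(a+b\psi)\|_2^2&\le\big(\Psi+\gamma p|1-\zeta|^2\big)|a|^2+(8+8/\gamma)|b|^2\\&\le\Psi\,e^{\gamma p|1-\zeta|^2}\big(|a|^2+C|b|^2\big).\end{aligned}$$

To cancel the exponential, set
$$\tilde K_\zeta=e^{\gamma p(\zeta-1)}K_\zeta,\qquad \Gamma^2=\Psi\, e^{\gamma p(\rho^2-1)}.$$
Since $2\,\mathrm{Re}(\zeta-1)=\rho^2-1-|1-\zeta|^2$, we obtain two bounds:

1. The absolute row sums of $\tilde K_\zeta$ have mean square at most $\Gamma^2$.
2. For all $a,b$, we have $\|\tilde K_\zeta(a+b\psi)\|_2^2\le\Gamma^2(|a|^2+C|b|^2)$.

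Next we estimate $\Gamma$. Let $x=\rho^2-1$, so that $x\le2(1+2\gamma)\ln\rho\le2.4\gamma$. We have $\Psi=1+\theta x+qp^2x^2$ and $p\le\theta/2$. Hence
$$\ln\Gamma\le\frac{\theta x}2\Big(1+\frac x8+\frac\gamma2\Big)\le(1+2\gamma)(1+0.8\gamma)\,\theta\ln\rho\le(1+3\gamma)\,\theta\ln\rho.\tag{4}$$

Now return to $J$. Let $T_z$ be the tensor product that applies $\tilde K_\zeta$ to feature $j$ with $\zeta=z^{w_j}$. A feature of weight zero receives the identity. Absolute row sums multiply under tensor products, and so do operator norms between Hilbert spaces. Thus, on the circle $|z|=e^{\gamma/W}$, bound 1 for $v'$ and bound 2 for $v''$ give
$$\|T_zv\|_2\le\Big(\prod_{j\in J}\Gamma_j\Big)\big(\|v'\|_\infty+\|v''\|_*\big).$$

By (3), $T_z\psi_S$ is divisible by $z^{w(S)}$. The function $z^{-s}\langle T_zv,v\rangle$ is therefore entire, and it equals $\|v\|_2^2$ at $z=1$. The maximum modulus principle yields
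$$\|v\|_2\le e^{-\gamma s/W}\max_{|z|=e^{\gamma/W}}\|T_zv\|_2 .$$
It remains to use (4) with $\ln\rho=\gamma w_j/W$. ■

The function $\theta$ cannot be lowered. The following converse is proved in Appendix A.

**Proposition 3** *Let $\Theta=\sum_{j\in J}\theta_j$ and $a>0$. There is a real function $g$ of the features in $J$ such that*
$$\|g\|_\infty\le1,\qquad g_S=0\ \text{ for }|S|<\Theta-a,\qquad\|g\|_1\ge1-\frac{32(\Theta+1)}{a^2}.$$

To compare the two propositions, take unit weights, $v''=0$ and $\gamma=1/(10\sqrt{\Theta+1})$ in the first. By $\mathcal L_1$–$\mathcal L_\infty$ duality, the degree needed to approximate every Boolean function on $J$ to a fixed $\mathcal L_1$ error in $(0,1)$ is then $\Theta\pm O(\sqrt{\Theta+1})$.

## 3. The Learning Algorithm

The algorithm gives each feature a weight, roughly the logarithm of its rank by decreasing $p_j$. It examines only sets whose total weight is below a budget $s$. There are about $2^s$ such sets, and Proposition 2 allows $2^s\approx D^k$.

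Set
$$b_k=\min\{4^kc_k,\ (10/\gamma)^k\},\qquad\tau=\Big(\frac{64\cdot2^k}{\epsilon^2}+b_k\Big)^{-1/2},\qquad\beta=\frac{\epsilon^2}{256\,C}.$$
Correctness also holds for any smaller threshold $\tau$, so the learner need not know $c_k$. It can use $(10/\gamma)^k$ in place of $b_k$, or take the smallest $\tau$ that its sample size allows.

Subsection 3.1 defines the estimates $\hat p_j$ and $\hat f_S$, the weights, and the budget. A set $S$ of at most $k$ kept features is *heavy* if $|\hat f_S|\ge\tau/2$. For a current selection $U$, let
$$\mathcal H(U)\triangleq\big\{S\text{ heavy}:\ S\not\subseteq U,\ \ |S\cup U|\le k,\ \ w(S\setminus U)<s\big\}.$$

> **Algorithm 1** Weighted Fourier Learning
>
> **Input:** Training samples, divided into independent batches.
>
> **procedure** FEATURE SELECTION
> 1. Estimate the biases, and keep only the features with $\hat p_j\ge\epsilon/(8k)$.
> 2. Compute the weights $w_j$ and the budget $s$ as in (5).
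> 3. Perform $\lceil\beta^{-k}\ln(5/\delta)\rceil$ independent passes of the following form.
>    - Start from $U=\emptyset$.
>    - While $\mathcal H(U)\neq\emptyset$, draw $S\in\mathcal H(U)$ with probability proportional to $\hat f_S^2$, and replace $U$ by $U\cup S$.
>    - Record the final $U$.
>
> **procedure** PREDICTOR
>
> 4. On a fresh batch, fit a predictor to each recorded $U$ by a majority vote in each of its $2^{|U|}$ cells.
> 5. Return the set and predictor with the least empirical error.

**Theorem 4** *Let $k<d$ and $\epsilon,\delta\in(0,1/2)$. Suppose that the features are independent with unknown biases and that $P_{Y|\mathbf X}$ is arbitrary. With probability at least $1-\delta$, Algorithm 1 returns a $k$-junta with error at most $\mathsf P_{opt}+\epsilon$. It can be implemented to do so within either of the following bounds, where $R=(2^kd)^{O(\log(1/\epsilon))}\log^{O(1)}(2/\delta)$.*

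*(a) It uses $D^{(1+8\gamma)k}R$ operations and*
$$n=O\Big(k\Big(\frac{2^k}{\epsilon^2}+b_k\Big)\log\frac d\delta\Big)\ \text{ samples.}$$

*(b) It uses $D^{(\omega/3+8\gamma)k}R$ operations and $n=(2^k/\epsilon)^{O(1)}\log(d/\delta)$ samples.*

The proof is in Section 5. The sample bound in (a) is smaller than (1) by a factor of order at least $k$, and it stays bounded as $c_k\to\infty$. It also suffices for ERM. Running the two in parallel therefore keeps the time within the HSS bound even for very small $\epsilon$.

Substituting $\omega\le9/4$ gives the following consequences.

**Corollary 5** *Fix $\epsilon$ and $\delta$.*

*(i) If $p_j\le p\le1/2$ for all $j$, then $k$-juntas are properly and agnostically learnable in time*
$$d^{\left(\frac34(3p-2p^2)+8\gamma\right)k}\,\mathrm{poly}(d,2^k).$$

*(ii) If $k=O(\log d)$ and $D=O(1)$, they are so learnable in time $\mathrm{poly}(d)$. The condition on $D$ holds, for example, when the $r$th largest $p_j$ is $O(1/\log(r+1))$.*

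### 3.1 Estimation and Search in Algorithm 1

Let $\eta=\tau/20$ in implementation (a), and let $\eta=(\tau/20)(\tau/8)^{1/\gamma}$ in implementation (b). Lemmas 1 and 2 are proved in Appendix B, and Lemma 3 in Appendix C.

**Estimating the parities.** The first batch gives empirical means $\hat\mu_j$. Put
$$\hat p_j=\frac{1-|\hat\mu_j|}2,\qquad\hat\sigma_j^2=1-\hat\mu_j^2,\qquad\hat\theta_j=\Big(1+\frac\gamma2\Big)\theta(\hat p_j),\qquad\hat\psi_S=\prod_{j\in S}\frac{x_j-\hat\mu_j}{\hat\sigma_j}.$$

**Lemma 1** *With $O((k/\eta^2+k^3/\epsilon)\log(d/\delta))$ samples, the following hold with probability at least $1-\delta/5$.*

*(i) Every discarded feature has $p_j\le\epsilon/(4k)$.*

*(ii) Every kept feature has $\theta_j\le\hat\theta_j\le(1+\gamma)\theta_j$.*

*(iii) For every set $S$ of at most $4k$ kept features, there is $\lambda_S\in[0.9,1.1]$ with $\|\hat\psi_S-\lambda_S\psi_S\|_2\le\eta$. In particular, $\|\hat\psi_S\|_2^2\le2$.*

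**Estimating the coefficients.** Let $\hat f_S$ be the median-of-means estimate of $\mathbb E[Y\hat\psi_S(\mathbf X)]$ from the second batch. It is computed only when needed.

**Lemma 2** *Assume the conclusions of Lemma 1. With $O(k\tau^{-2}\log(d/\delta))$ samples, the following hold with probability at least $1-\delta/5$ for all sets $S$ of at most $k$ kept features.*

*(i) If $S$ is not heavy, then $|f_S|\le\tau$.*

*(ii) If $S$ is heavy, then $\lambda_S|f_S|\ge0.4\tau$ and $\hat f_S^2/2\le f_S^2\le2\hat f_S^2$.*

**Choosing the weights.** Sort the kept features by decreasing $\hat\theta_j$, and let $r_j$ be the position of feature $j$. With $W=\lceil\log_2d\rceil$, set
$$w_j=\big\lfloor\log_2\lceil r_j/k\rceil\big\rfloor,\qquad s=\Big\lceil(1+3\gamma)\,k\max_jw_j\hat\theta_j+\frac W\gamma\ln\frac{24}\epsilon\Big\rceil.\tag{5}$$
The maximum is zero if no feature is kept. Lemma 1(ii) gives $\hat\theta_j\le(1+\gamma)\theta_{(r_j)}$, and so $w_j\hat\theta_j\le(1+\gamma)\log_2D$. Therefore
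$$2^s\le D^{(1+5\gamma)k}\,d^{O(\log(1/\epsilon))}.\tag{6}$$

**Listing the heavy sets.** Implementation (a) enumerates the sets within the budget. Implementation (b) tests them in groups by matrix multiplication.

**Lemma 3** *Assume the conclusions of Lemmas 1 and 2, and let $B=(2^kd\log(2/\delta)/\epsilon)^{O(1)}$.*

*(a) Each list $\mathcal H(U)$ can be computed in $2^{(1+\gamma)s}B$ operations.*

*(b) Given a third batch of $(2^k/\epsilon)^{O(1)}\log(d/\delta)$ samples, a randomized procedure computes each list in $2^{(1+\gamma)(\omega+2\gamma)s/3}B$ operations. With probability at least $1-\delta/5$, all the lists requested by Algorithm 1 are correct.*

## 4. Optimality of the Effective Dimension

An SQ algorithm (Kearns, 1998) accesses the data by asking for expectations of $[-1,1]$-valued functions of $(\mathbf X,Y)$. Each answer is correct up to an additive tolerance.

Implementation (a) fits this model with tolerance $(\epsilon2^{-k})^{O(1)}$. It needs only the expectations of $X_j$, of $Y\hat\psi_S$, and of $Y$ times the indicator of a cell. The function $\hat\psi_S$ can be clipped to $[-L,L]$ with $L=O(1/\tau)$, because this changes the expectation by at most $2/L$. So $D^{(1+8\gamma)k}R$ queries suffice, and the next theorem shows that essentially as many are needed.

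**Theorem 6** *Fix $\epsilon\in(0,1/2)$. There is a constant $c=c(\gamma,\epsilon)$ such that the following holds for all $k<d$ and every product distribution $P_{\mathbf X}$. Suppose that an SQ algorithm makes at most $N$ queries of tolerance $\tau_0\le1$ and, for every $P_{Y|\mathbf X}$, attains error $\mathsf P_{opt}+\epsilon$ with probability at least $1/2$. Then*
$$\frac{N+1}{\tau_0^2}\ \ge\ \frac{D^{(1-\gamma)k}}{c\,4^kd^{\,c}}.$$
*The algorithm may know $P_{\mathbf X}$ and may output any Boolean hypothesis.*

**Proof** Let $r$ attain the maximum in Definition 1. Put
$$\alpha=\tfrac12-\epsilon,\qquad c_0=1+\frac8{\gamma\alpha},\qquad t=\big\lceil(1-\gamma)\theta_{(r)}k-c_0\big\rceil,\qquad c=\max\{c_0,2/\alpha^2\}.$$
The claim is trivial if $r\le k$ or $t\le0$, so assume otherwise.

Let $m=\lfloor r/k\rfloor\ge\lceil r/k\rceil/2$. From the $r$ features with the largest $\theta_j$, form $k$ disjoint blocks of size $m$. Consider the $m^k$ sets that contain one feature from each block. Each of them shares $t$ or more features with at most $2^km^{k-t}$ of these sets. A greedy choice thus gives a family $\mathcal F$ whose pairwise intersections have size less than $t$, and
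$$|\mathcal F|\ge2^{-k}m^t\ge4^{-k}d^{-c_0}D^{(1-\gamma)k}.$$

Each $J\in\mathcal F$ has $\Theta=\sum_{j\in J}\theta_j\ge\theta_{(r)}k$. Apply Proposition 3 with
$$a=\sqrt{32(\Theta+1)/\alpha}\le\gamma\Theta+c_0.$$
The resulting function $g^J$ has $\|g^J\|_1\ge1-\alpha$ and no Fourier coefficients below level $t$. The functions $g^J$ therefore have disjoint Fourier supports. They are orthogonal and have norm at most $1$.

Let the label satisfy $\mathbb E[Y\mid\mathbf X]=g^J(\mathbf X)$. By (2), $\mathsf P_{opt}\le\alpha/2$. A successful hypothesis $h$ has error at most $(1-\alpha)/2$, so $\langle h,g^J\rangle\ge\alpha$.

Write a query as $\phi_0(\mathbf x)+y\phi_1(\mathbf x)$, where $|\phi_1|\le1$. The answer $\mathbb E\phi_0$ is valid unless $|\langle\phi_1,g^J\rangle|>\tau_0$, and we let the oracle give it whenever it is valid. Fix the random choices of the algorithm, and consider the run in which all answers have this form. By Bessel's inequality, each answer is invalid for at most $\tau_0^{-2}$ sets $J$, and the output succeeds for at most $\alpha^{-2}$ sets $J$. Averaging over the random choices gives $N\tau_0^{-2}+\alpha^{-2}\ge|\mathcal F|/2$, which implies the claim. ■

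In particular, for $k=\lceil\log_2d\rceil$ and fixed $\epsilon$, a sequence of product distributions admits SQ learning with polynomial complexity if and only if $D=O(1)$. The theorem does not restrict implementation (b), which works directly on the samples.

## 5. Theoretical Analysis

Assume the conclusions of Lemmas 1 and 2, and suppose that the lists $\mathcal H(U)$ are computed exactly. By Lemma 3, the run of implementation (b) coincides with this exact run except with probability $\delta/5$.

### 5.1 Steps of the Proof of Theorem 4

**Step 1 (Sufficient sets).** Take an optimal $k$-junta and fix its discarded features to their common values. By Lemma 1(i), its error grows by at most $\epsilon/4$. Hence some set $J$ of at most $k$ kept features has $\mathsf P(J)\le\mathsf P_{opt}+\epsilon/4$.

Call $U\subseteq J$ *sufficient* if $\|f^{\subseteq J}-f^{\subseteq U}\|_2\le\epsilon/2$. By (2), a sufficient set satisfies
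$$\mathsf P(U)\le\mathsf P_{opt}+\epsilon/2.\tag{7}$$
Every superset of a sufficient set satisfies (7) as well.

**Step 2 (An insufficient set can be extended).** We claim that every $U\subseteq J$ that is not sufficient satisfies
$$\sum_{S\in\mathcal H(U),\ S\subseteq J}C^{|S\setminus U|}f_S^2\ \ge\ \frac{\epsilon^2}{64}.\tag{8}$$

Let $u=f^{\subseteq J}-f^{\subseteq U}$, so that $\|u\|_\infty\le2$. Its Fourier expansion runs over the sets $S\subseteq J$ with $S\not\subseteq U$. Split it as $u=u^H+u^L+v$, where

- $u^H$ contains the heavy sets with $w(S\setminus U)<s$, which are the sets in (8);
- $u^L$ contains the other sets with $w(S\setminus U)<s$;
- $v$ contains the sets with $w(S\setminus U)\ge s$.

Change the weights of the features in $U$ to zero, and take $\|\cdot\|_*$ with these weights. By Lemma 2(i), all coefficients of $u^L$ have magnitude at most $\tau$. Therefore
$$\|u^L\|_2\le2^{k/2}\tau\le\frac\epsilon8,\qquad\|u^L\|_\infty^2\le4^kc_k\tau^2,\qquad\|u^L\|_*^2\le(1+C)^k\tau^2 .$$
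Since $b_k\tau^2\le1$, at least one of $\|u^L\|_\infty$ and $\|u^L\|_*$ is at most $1$.

Apply Proposition 2 to $v=(u-u^L)-u^H$ in the first case, and to $v=u-(u^L+u^H)$ in the second. By (5) and Lemma 1(ii), the exponential factor is at most $\epsilon/24$. In both cases,
$$\|v\|_2\le\frac\epsilon{24}\big(3+\|u^H\|_*\big).$$
Using $\|u^H\|_2\le\|u^H\|_*$, we obtain
$$\frac\epsilon2<\|u\|_2\le\|u^H\|_2+\|u^L\|_2+\|v\|_2\le2\|u^H\|_*+\frac\epsilon4 .$$
Thus $\|u^H\|_*\ge\epsilon/8$. The left side of (8) is at least $\|u^H\|_*^2$, which proves the claim.

**Step 3 (Success of the feature selection).** By Lemma 2(ii), the sum of $\hat f_S^2$ over all heavy sets is at most $2$. Each $S\in\mathcal H(U)$ is therefore drawn with probability at least $f_S^2/4$.

For $U\subseteq J$, let $\pi(U)$ be the probability that a pass currently at $U$ ends at a superset of a sufficient set. We show by induction on $|J\setminus U|$ that $\pi(U)\ge\beta^{|J\setminus U|}$. If $U$ is sufficient, then $\pi(U)=1$, and this covers $U=J$. Otherwise, every $S\in\mathcal H(U)$ has $|S\setminus U|\ge1$, so (8) gives
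$$\pi(U)\ge\sum_{\substack{S\in\mathcal H(U)\\S\subseteq J}}\frac{f_S^2}4\,\beta^{|J\setminus U|-|S\setminus U|}\ge\beta^{|J\setminus U|}\,\frac{64}{\epsilon^2}\sum_{\substack{S\in\mathcal H(U)\\S\subseteq J}}C^{|S\setminus U|}f_S^2\ge\beta^{|J\setminus U|}.$$
Each pass thus succeeds with probability at least $\beta^k$. Except with probability $\delta/5$, some recorded set satisfies (7).

**Step 4 (The predictor and the total cost).** There are at most $d^k2^{2^k}$ different $k$-juntas. By Hoeffding's inequality, $O((2^k+k\log d+\log(1/\delta))/\epsilon^2)$ fresh samples estimate all their errors within $\epsilon/4$, except with probability $\delta/5$. The majority vote minimizes the empirical error on each recorded set. By (7), the output has error at most $\mathsf P_{opt}+\epsilon$. The failure probabilities in Lemmas 1–3 and Steps 3–4 add up to $\delta$.

Adding the batch sizes, and using $k^2=O(2^k)$, gives the two sample bounds. Each pass requests at most $k+1$ lists, and there are $2^{O(k\log(1/\epsilon))}\log(2/\delta)$ passes. The time bounds now follow from Lemma 3 and (6), because
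$$(1+\gamma)(1+5\gamma)\le1+8\gamma,\qquad(1+\gamma)(1+5\gamma)\,\frac{\omega+2\gamma}3\le\frac\omega3+8\gamma.\qquad■$$

# Appendices

## A. Proof of Proposition 3

Write $z=e^{i\varphi}$. All integrals are over $\varphi\in(-\pi,\pi)$ with measure $d\varphi/2\pi$.

**The construction.** For $j\in J$, define
$$h_j(\mathsf r;z)=-z,\qquad h_j(\mathsf c;z)=\frac{q_j+p_jz}{q_j+p_j/z}.$$
The second expression is read as $z$ when $p_j=1/2$. Both values have modulus $1$. Both have absolutely convergent Laurent series with no power above $z^1$, and their coefficients of $z^1$ are $-1$ and $p_j/q_j$. These coefficients cancel in the mean, so $\mathbb E\,h_j(X_j;z)$ has no positive power of $z$. By independence, the Fourier coefficient of $\prod_jh_j(x_j;z)$ at $S$ has no power above $z^{|S|}$.

Let $m=\lceil\Theta\rceil$ and $N=\lfloor a\rfloor$. We use the classical Fejér–Korovkin kernel
$$\kappa(\varphi)=\frac2{N+2}\,\Big|\sum_{l=0}^N\sin\frac{(l+1)\pi}{N+2}\,e^{il\varphi}\Big|^2 .$$
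It is a nonnegative trigonometric polynomial of degree $N$, with $\int\kappa=1$ and $\int\kappa\cos\varphi=\cos\frac\pi{N+2}$. Since $\varphi^2\le\frac{\pi^2}2(1-\cos\varphi)$, it satisfies
$$\int\varphi^2\kappa\le\frac{\pi^4}{4(N+2)^2}\le\frac{25}{a^2}.$$
Define
$$g(\mathbf x)=\mathrm{Re}\int\kappa(\varphi)\,z^{-m}\prod_{j\in J}h_j(x_j;z).$$
Then $\|g\|_\infty\le1$. Only powers of $z$ between $m-N$ and $m+N$ in the product contribute to the integral. Hence $g_S=0$ for $|S|<m-N$, and $m-N\ge\Theta-a$.

**The norm.** Let $\chi(\mathbf x)$ be $-1$ raised to the number of rare values in $J$. Then $\chi\prod_jh_j=\exp(i\sum_j\alpha_j)$, where $\alpha_j=\varphi$ at a rare value and $\alpha_j=2\arg(q_j+p_jz)$ at a common value.

For $\alpha(\varphi)=2\arg(q+pe^{i\varphi})$, we claim that
$$|\alpha(\varphi)-2p\varphi|\le2p\varphi^2.\tag{9}$$
By symmetry, take $\varphi\ge0$. Differentiation gives
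$$2p-\alpha'(\varphi)=\frac{2pq(q-p)(1-\cos\varphi)}{|q+pe^{i\varphi}|^2}\ge0.$$
For $\varphi\le1$, the denominator is at least $1/2$. The right side is then at most $2p\varphi^2$, and integration gives (9). For $1\le\varphi<\pi$, (9) follows from $0\le\alpha(\varphi)\le2p\varphi$.

Let $M(\mathbf x)$ be the sum over $j\in J$ of $1$ for a rare value and $2p_j$ for a common value. Then
$$\mathbb EM=\Theta,\qquad\mathrm{Var}\,M\le\sum_{j\in J}p_j\le\Theta/2.$$
By (9), $|\sum_j\alpha_j-M\varphi|\le\Theta\varphi^2$. The cosine is $1$-Lipschitz and satisfies $\cos x\ge1-x^2/2$. Therefore
$$\|g\|_1\ge\mathbb E[\chi g]\ge1-\Big(\tfrac12\,\mathbb E(M-m)^2+\Theta\Big)\int\varphi^2\kappa\ \ge\ 1-\frac{32(\Theta+1)}{a^2},$$
where the last step uses $\mathbb E(M-m)^2\le\Theta/2+1$. ■

## B. The Effect of the Estimation Errors

**Proof of Lemma 1.** Let $p_0=\epsilon/(8k)$ and $\nu^2=\ln(10d/\delta)/n_1$, where $n_1$ is the size of the batch. The stated size ensures that
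$$\nu\le c\min\{\eta/\sqrt k,\ \gamma\sqrt{p_0}/k\}$$
for a small absolute constant $c$. By Bernstein's inequality, with probability at least $1-\delta/5$ every feature satisfies
$$|\hat p_j-p_j|\le\Delta_j\triangleq\tfrac12|\hat\mu_j-\mu_j|\le\nu\sqrt{2p_j}+\nu^2 .$$

A feature with $p_j<p_0/2$ is then discarded. Every other feature has
$$\Delta_j\le2\nu\sqrt{p_j}\le3c\gamma p_j/k.\tag{10}$$
In particular, features with $p_j>2p_0$ are kept, which proves (i).

Since $\theta$ is increasing and concave with $\theta(0)=0$, the relative error of $\theta(\hat p_j)$ is at most that of $\hat p_j$. By (10), this is at most $\gamma/10$, which proves (ii).

For (iii), write
$$\hat\psi_{\{j\}}=\frac{\sigma_j}{\hat\sigma_j}\big(\psi_{\{j\}}+e_j\big),\qquad e_j=\frac{\mu_j-\hat\mu_j}{\sigma_j}.$$
By (10), $|e_j|\le3\nu$ and $\sigma_j/\hat\sigma_j=1+O(c/k)$. Hence $\lambda_S=\prod_{j\in S}\sigma_j/\hat\sigma_j$ lies in $[0.9,1.1]$. Orthonormality gives
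$$\|\hat\psi_S-\lambda_S\psi_S\|_2^2=\lambda_S^2\Big(\prod_{j\in S}(1+e_j^2)-1\Big)=O(k\nu^2)\le\eta^2.\qquad■$$

**Proof of Lemma 2.** The variable $Y\hat\psi_S(\mathbf X)$ has second moment at most $2$. Its mean is within $\eta\le\tau/20$ of $\lambda_Sf_S$. Take the median of $O(k\log(d/\delta))$ averages, each over $O(\tau^{-2})$ samples. Chebyshev's and Hoeffding's inequalities, with a union bound over at most $(d+1)^k$ sets, give
$$|\hat f_S-\lambda_Sf_S|\le\tau/10$$
for all $S$, with probability at least $1-\delta/5$.

If $S$ is not heavy, then $|f_S|\le0.6\tau/0.9\le\tau$. If $S$ is heavy, then $\lambda_S|f_S|$ lies between $0.8|\hat f_S|$ and $1.2|\hat f_S|$. Together with $\lambda_S\in[0.9,1.1]$, this gives (ii). ■

## C. Proof of Lemma 3

**Counting the sets.** At most $k2^i$ features have weight $i$. For any $t\geq0$, the number of sets with $w(S\setminus U)\le t$ is therefore at most
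$$2^{|U|}\,2^{(1+\gamma)t}\prod_j\big(1+2^{-(1+\gamma)w_j}\big)\le2^{k+(1+\gamma)t}\exp\Big(k\sum_{i\ge0}2^{-\gamma i}\Big)=2^{(1+\gamma)t+O(k)}.\tag{11}$$
This family is closed under taking subsets, so it can be enumerated with polynomial overhead. Computing $\hat f_S$ for its members of size at most $k$ proves (a).

The rest of this appendix proves (b), following Valiant (2015) and Karppa et al. (2018).

**Splitting into four lists.** Give the features in $U$ weight zero, and let $S\in\mathcal H(U)$. Read the elements of $S$ in order, and close a piece as soon as its weight reaches $s/4$. This cuts $S$ into four consecutive pieces, possibly empty, each of weight at most $s/4+W$.

We try all of the at most $(d+1)^3$ ways to cut the kept features into four intervals. For each interval, we list its subsets of size at most $k$ and weight at most $s/4+W$. By (11), each list has at most $m^3$ members, for an integer $m$ with
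$$m^4\le2^{(1+\gamma)s/3}(2^kd)^{O(1)}.\tag{12}$$
It suffices, for each cut, to find every quadruple $\mathbf A=(A_1,\dots,A_4)$ from the four lists whose union $S$ is heavy. For a fixed cut, distinct quadruples have distinct unions.

**Clipping.** Let $\phi_A$ be $\hat\psi_A$ clipped to $[-L,L]$, where $L=4/\eta$, and let $\phi_{\mathbf A}=\prod_l\phi_{A_l}$. Both $|\phi_{\mathbf A}|$ and $|\phi_{\mathbf A}-\hat\psi_S|$ are at most $|\hat\psi_S|$. By Lemma 1(iii), clipping occurs with probability at most $8/L^2$. The Cauchy–Schwarz inequality then gives $\|\phi_{\mathbf A}-\hat\psi_S\|_1\le4/L=\eta$.

Take a third batch of $O(L^{16}k\log(d/\delta))$ samples, and let $a_{\mathbf A}$ be the empirical mean of $Y\phi_{\mathbf A}$ on it. Apply Hoeffding's inequality to all quadruples of disjoint sets of at most $k$ kept features. With probability at least $1-\delta/10$, every $\phi_{\mathbf A}^2$ has empirical mean at most $4$, and
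$$|a_{\mathbf A}-\lambda_Sf_S|\le3\eta .$$
Fix a batch with these properties.

By Lemma 2(ii), a heavy union has $|a_{\mathbf A}|\ge\tau/4$. Call $\mathbf A$ *exceptional* if $|f_S|>\eta$. By Parseval's identity, a cut has at most $\eta^{-2}$ exceptional quadruples. All other quadruples have $|a_{\mathbf A}|\le5\eta$.

**Amplification.** Let $Q=2^{10}m^4$, and let $\ell$ be the least positive integer with $(8/\tau)^{2\ell}\ge Q^\gamma$. Put
$$\Lambda=(\tau/4)^\ell,\qquad T=\big\lceil Q(8/\tau)^{2\ell}\big\rceil=O(Q^{1+\gamma}\tau^{-2}).$$
Draw $T$ independent tuples $I_1,\dots,I_T$, each consisting of $\ell$ independent uniform indices into the third batch. Define
$$V_{\mathbf A}=\frac1T\sum_{t=1}^T\ \prod_{i\in I_t}y(i)\,\phi_{\mathbf A}(\mathbf x(i)).$$
This variable has mean $a_{\mathbf A}^\ell$ and variance at most $4^\ell/T\le\Lambda^2/Q$.

If the union is heavy, Chebyshev's inequality gives $|V_{\mathbf A}|\ge\Lambda/2$ with probability at least $1/2$. If $\mathbf A$ is not exceptional, then
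$$a_{\mathbf A}^{2\ell}\le(5\eta)^{2\ell}=\Lambda^2(\tau/8)^{2\ell/\gamma}\le\Lambda^2/Q,$$
and so $\mathbb EV_{\mathbf A}^2\le2\Lambda^2/Q$.

**Aggregation.** Divide each list into at most $m^2$ groups of size at most $m$. A *cell* is a product $G_1\times\dots\times G_4$ of groups, one from each list. Give each member $A$ of list $l$ an independent uniform sign $e_{l,A}$. For each cell, set
$$Z=\sum_{\mathbf A\text{ in the cell}}\Big(\prod_{l=1}^4e_{l,A_l}\Big)V_{\mathbf A}.$$
Say that the cell *fires* if $|Z|\ge\Lambda/2$.

If the cell has no exceptional quadruple, then $\mathbb EZ^2\le2m^4\Lambda^2/Q$, because the sign products are orthonormal. Such a cell fires with probability at most $1/128$.

Suppose instead that the cell contains a quadruple $\mathbf A$ with a heavy union. Fix the tuples and all signs other than the four signs of $\mathbf A$. The average of $Z\prod_le_{l,A_l}$ over the remaining $16$ choices equals $V_{\mathbf A}$. Hence $|Z|\ge|V_{\mathbf A}|$ for at least one choice, and the cell fires with probability at least $1/32$.

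Repeat the experiment $O(\log(m/\delta'))$ times with fresh tuples and signs. Mark the cells that fire in at least a $1/64$ fraction of the rounds. Except with probability $\delta'$, every cell with a heavy union is marked, and every marked cell has an exceptional quadruple. Abort if more than $\eta^{-2}$ cells are marked. Otherwise, test each union in each marked cell directly for membership in $\mathcal H(U)$.

Take $\delta'$ to be $\delta/10$ divided by the largest possible number of pairs of a request and a cut. Including the third batch, the total failure probability is at most $\delta/5$.

**Running time.** For a group $G$ in list $l$, compute
$$z_G(t)=\sum_{A\in G}e_{l,A}\prod_{i\in I_t}\phi_A(\mathbf x(i)).$$
Over all groups and all $t$, this costs $O(m^3T\ell k)$ operations. The value of a cell is
$$Z=\frac1T\sum_{t=1}^T\Big[z_{G_1}(t)\,z_{G_2}(t)\prod_{i\in I_t}y(i)\Big]\Big[z_{G_3}(t)\,z_{G_4}(t)\Big].$$
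All the values $Z$ are thus entries of the product of an $m^4\times T$ matrix and a $T\times m^4$ matrix. This product splits into $\lceil T/m^4\rceil=O(m^{4\gamma}\tau^{-2})$ square products, each of which costs $O(m^{4(\omega+\gamma)})$. The marked cells require at most $m^4\eta^{-2}$ evaluations of $\hat f_S$.

The number of cuts, the number of rounds, the length $\ell$, and the cost of one evaluation are all absorbed in $B$. One request therefore costs $m^{4(\omega+2\gamma)}B$ operations, and (12) completes the proof. ■

## References

Eric Blais, Ryan O'Donnell, and Karl Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80(2–3):273–294, 2010.

Avrim Blum, Merrick Furst, Jeffrey Jackson, Michael Kearns, Yishay Mansour, and Steven Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

Dana Dachman-Soled, Vitaly Feldman, Li-Yang Tan, Andrew Wan, and Karl Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015. arXiv:1405.5268.

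Alexandros Eskenazis and Paata Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020.

Vitaly Feldman, Parikshit Gopalan, Subhash Khot, and Ashok Kumar Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

Parikshit Gopalan, Adam Tauman Kalai, and Adam R. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

Mohsen Heidari, Gil I. Shamir, and Wojciech Szpankowski. Fourier-based universal learning. Manuscript. Cited as HSS.

Mohsen Heidari and Wojciech Szpankowski. Agnostic PAC learning of $k$-juntas using $L_2$-polynomial regression. arXiv:2303.04859, 2023.

Vishnu Iyer, Avishay Tal, and Michael Whitmeyer. Junta distance approximation with sub-exponential queries. In *CCC*, 2021. arXiv:2106.00287.

Adam Tauman Kalai, Adam R. Klivans, Yishay Mansour, and Rocco A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

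Adam Tauman Kalai, Alex Samorodnitsky, and Shang-Hua Teng. Learning and smoothed analysis. In *FOCS*, 2009.

Matti Karppa, Petteri Kaski, and Jukka Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms*, 14(3), 2018. arXiv:1510.03895.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

Michael J. Kearns, Robert E. Schapire, and Linda M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17(2–3):115–141, 1994.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Gregory Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2):1–45, 2015.
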